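# FULLY DYNAMIC MATROID INTERSECTION: BEATING 2/3 IS AS HARD AS RECOMPUTING FROM SCRATCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the query complexity of matroid intersection under $n$ insertions and deletions. This is dynamic submodular maximization over a matroid in the case where the objective is a rank function. We prove that every constant ratio above $2/3$ requires $n^{1-o(1)}$ amortized rank queries, even for matroids of rank $k=n^{o(1)}$. Recomputing after each update is therefore essentially optimal. The constant is sharp: ratio $2/3-\epsilon$ can be maintained with $\sqrt n\cdot\mathrm{poly}(k/\epsilon)$ amortized queries. We also show that $n^{1/2-o(1)}$ queries are necessary above ratio $7/11$, and $n^{\Omega(1)}$ above ratio $1/2$. The lower bounds are unconditional. They apply to randomized algorithms that know all updates in advance and only estimate the optimum value. The proof encodes a large set-disjointness instance in two matroids of very small rank, so that a single common coordinate changes the optimum by a constant factor.

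## 1 INTRODUCTION

Matroid intersection asks for a largest set that is independent in two matroids. It includes bipartite matching, branchings and colorful spanning forests. It is also a basic instance of submodular maximization: maximize the rank function of one matroid subject to independence in the other. Offline, this instance is easy. It can be solved exactly (Edmonds, 1970), and within $1-\epsilon$ with nearly linearly many rank queries (Huang & Kobayashi, 2026).

For a general monotone submodular objective over a matroid of rank $k$, Anonymous (2027) and Banihashem et al. (2026) maintain ratio $1/4-\epsilon$ under $n$ updates with polylogarithmically many queries per update. The former paper asks whether a better ratio is possible at that cost. Matroid intersection is a natural place to study the price of accuracy, because any loss there is caused by the updates alone. There is also reason for optimism: for bipartite matching, the optimum size can be estimated with ratio above $1/2$ in polylogarithmic update time (Behnezhad, 2023; Bhattacharya et al., 2023).

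We show that general matroids behave very differently, even if any polynomial dependence on $k$ is allowed. Table 1 lists the results. Cost $n^{1-\Omega(1)}\mathrm{poly}(k)$ has approximation threshold exactly $2/3$, and cost $n^{o(1)}\mathrm{poly}(k)$ has threshold exactly $1/2$. The exponent of $n$ is determined for every ratio above $7/11$ other than $2/3$ itself.

Table 1: Amortized queries for a constant ratio $\alpha$. The lower bounds (Theorem 6) hold for value estimation with $\log k\le(\log\log n)^{O(\log\log\log n)}$, so that even $2^{\mathrm{polylog}(k)}$ is $n^{o(1)}$.

| Ratio | Lower bound | Upper bound |
|---|---|---|
| $\alpha>2/3$ | $n^{1-o(1)}$ | $O(nk\log(2k))$, by recomputation |
| $7/11<\alpha<2/3$ | $n^{1/2-o(1)}$ | $\sqrt n\,\mathrm{poly}(k)$, Theorem 10 |
| $1/2<\alpha\le 7/11$ | $n^{\Omega(1)}$ | $\sqrt n\,\mathrm{poly}(k)$, Theorem 10 |
| $\alpha<1/2$ | | $O(\log(2k)\log(2n))$, Proposition 11 |

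**Related work.** Chen & Peng (2022) prove that ratio $1/2+\epsilon$ under a cardinality constraint needs $n^{\widetilde\Omega(\epsilon)}/k^3$ amortized queries. Their argument uses specially designed objectives and does not apply to rank functions. We borrow their schedule, in which the updates follow a depth-first traversal of a tree. Dynamic problems on a single matroid are studied by Arkhipov & Kolmogorov (2025), and the recourse of online matroid intersection by Buchbinder et al. (2024). Giving one matroid to each of two communicating players is the method behind the static lower bounds of Harvey (2008) and Blikstad et al. (2023).

Assadi, Jiang & Xiang (2026a;b) show that $1/2$ is optimal for single-pass semi-streaming matching, improving a line of bounds that began at $2/3$ (Goel et al., 2012). We use their constant-size *blueprints*. Their hard graphs cannot give our theorem, since a graph on $O(k)$ vertices has only $O(k^2)$ distinct edges.

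Our $2/3$ algorithm uses a variant of the density-constrained subsets of Huang & Sellier (2024). These extend matching sparsifiers of Bernstein & Stein (2015) and Bernstein (2020). We protect the sparsifier from deletions by sampling from large pools, as in Anonymous (2027). Proposition 11 is a routine specialization of that paper, included to complete the table.

**Technique overview.** A small optimum is certified by two low-rank sets, one in each matroid, that together contain all live elements. If each player chooses one of the sets, checking the certificate is a disjointness problem. We need polynomially many essentially arbitrary certificates in matroids of rank $n^{o(1)}$. Moreover, a failed certificate must raise the optimum by a constant factor. We achieve this in three steps.

First, a *cell* is a matroid of rank $O(\log n)$ in which polynomially many random-looking sets are hyperplanes. It can store a disjointness instance, but an element outside a hyperplane gains only one unit of rank.

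Second, we combine many cells into a *vertex matroid*. If each certificate cuts only a sparse family of cells, the union of its hyperplanes can be given small rank. The single units gained in different cells still add up.

Third, we place the cells on the edges of a bipartite graph, so that whole vertices cover the cells that are not cut. This requires a graph with superpolynomially many sparse cuts that overlap little at each vertex. We obtain them by coloring Gaussian functions on the short code (Barak et al., 2015) in periodic stripes. Stripes of linear functions appear in the Ruzsa–Szemerédi graphs of Fischer et al. (2002), but there are too few linear functions for our purpose.

**Paper structure.** Section 2 fixes the model. Sections 3 and 4 build and analyze the hard instances. Section 5 gives the algorithms, and Section 6 lists open questions.

## 2 PRELIMINARIES

**Matroid.** An integer-valued set function $r$ is a matroid rank function exactly when $r(\varnothing)=0$, all its marginals are $0$ or $1$, and it is submodular. Write $r(S\mid A)=r(S\cup A)-r(A)$. Let $\mathcal M_1,\mathcal M_2$ have rank functions $r_1,r_2$, both bounded by $k$. Let $\mu(W)$ be the largest size of a common independent subset of $W$. Edmonds (1970) proved that
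$$\mu(W)=\min_{A_1\cup A_2=W}\big(r_1(A_1)+r_2(A_2)\big).\tag{1}$$
An optimal set can be found with $O(|W|k\log(2k))$ independence queries (Chakrabarty et al., 2019).

**Dynamic matroid intersection.** An oblivious sequence of $n$ updates changes the live set $V_t$, which starts empty. Put $\mathrm{OPT}_t=\mu(V_t)$. The algorithm knows $n$ and $k$, and a reinserted element is treated as a new parallel copy. An *$\alpha$-estimator* reports a number that, at each fixed time $t$, lies in $[\alpha\,\mathrm{OPT}_t,\mathrm{OPT}_t]$ with probability at least $2/3$.

Suppose an algorithm maintains $X_t\subseteq V_t$, independent in $\mathcal M_2$, with $\mathbb E[r_1(X_t)]\ge(\alpha+\epsilon)\mathrm{OPT}_t$. Then $r_1(X_t)\ge\alpha\,\mathrm{OPT}_t$ with probability at least $\epsilon$, so the best of $O(1/\epsilon)$ copies is an $\alpha$-estimator. It thus suffices to prove lower bounds for estimators. These may query the rank of any set, whereas our algorithms use only independence queries on live sets.

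**Set disjointness.** Two players hold $N$-bit strings and must decide whether some coordinate is $1$ in both. With public randomness and error at most $1/3$, this takes $\Omega(N)$ bits of communication (Kalyanasundaram & Schnitger, 1992; Razborov, 1992).

**Blueprints.** A *label* is a pair $(\tau,c)\in[T]\times\mathbb Z_C^P$, consisting of a type and $P$ colors. A *blueprint* of depth $P$ is a nonempty matching $\Gamma$ between a left and a right copy of the labels, with a level $p\in[P]$ assigned to each edge. It must satisfy the *ban condition*:

> If $((\tau,c),(\tau',c'))\in\Gamma$ has level $p$, then for every $z\in\mathbb Z_C^{P-p+1}$, the left label $(\tau,c_{<p}z)$ or the right label $(\tau',c'_{<p}z)$ is unmatched.

Its *value* is $\lambda=|\Gamma|/(TC^P)$, and its *ratio* is $(2-2\lambda)/(2-\lambda)$. For $T=1$, these are the proper blueprints of Assadi et al. (2026b, Definition 3.1).

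**Lemma 1 (Three blueprints).** *There are blueprints of depth $1$ and ratio $2/3$, of depth $2$ and ratio $7/11$, and of ratio arbitrarily close to $1/2$.*

*Proof.* For the first, take $T=1$ and $C=2$, and match left color $0$ to right color $1$. The third is Theorem 3 of Assadi et al. (2026b), which gives proper blueprints with values tending to $2/3$.

For the second, take $T=5$ and $C=6$, with colors $(a,b)\in\{0,\dots,5\}^2$. In each row below, match the two sets bijectively.

| Level | Left labels | Right labels | Size |
|---|---|---|---|
| 1 | $\tau\le4,\ a\ge3,\ b<4$ | $\tau\le4,\ a<3,\ b\ge2$ | 48 |
| 2 | $\tau\le4,\ a<3,\ b<2$ | $\tau=5,\ b\ge2$ | 24 |
| 2 | $\tau=5,\ b<4$ | $\tau\le4,\ a\ge3,\ b\ge4$ | 24 |

For types at most $4$, the matched color pairs on the two sides are complementary. This gives the level-1 ban. At the two ends of a level-2 edge, fixing the type and $a$ leaves complementary sets of matched values $b$. The value is $96/180=8/15$, so the ratio is $7/11$. ∎

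Assadi et al. (2026a, Figure 4) give the first example, and a depth-two example of ratio $38/59$.

## 3 CONSTRUCTION

**Cells.** A *cell* is a finite set of elements together with a finite set of *active tests*. Each element has a *pattern*, which is a subset of the active tests. For a set $J$ of tests, let $Z_J$ be the set of elements whose patterns contain $J$, and write $Z_u=Z_{\{u\}}$. The cell is *$w$-sparse* if $|Z_J|\le w$ whenever $|J|\ge w$.

**Lemma 2 (Cell matroid).** *On a $w$-sparse cell, the following is a matroid rank function, where $J$ ranges over sets of active tests:*
$$\rho(S)=\min\Big\{|S|,\ \min_{|J|<w}\varphi(J,S)\Big\},\qquad \varphi(J,S)=3w-|J|+|S\setminus Z_J|.$$

*Proof.* Only submodularity needs an argument. If $\rho(S)=|S|$, add the inequalities $\rho(S\cup S')\le\rho(S')+|S\setminus S'|$ and $\rho(S\cap S')\le|S\cap S'|$. The case $\rho(S')=|S'|$ is symmetric.

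Otherwise let $J,J'$ attain the minima for $S,S'$. We have $Z_{J\cap J'}\supseteq Z_J\cup Z_{J'}$ and $Z_{J\cup J'}=Z_J\cap Z_{J'}$. Comparing the contribution of each element gives
$$\varphi(J,S)+\varphi(J',S')\ge\varphi(J\cap J',S\cup S')+\varphi(J\cup J',S\cap S').$$
If $|J\cup J'|<w$, we are done. If not, sparsity shows that the last term is at least $3w-2w+|S\cap S'|-w\ge\rho(S\cap S')$. ∎

**Vertex matroids.** We next combine disjoint cells that share a set of tests. From now on, $Z_J$ is taken over all the cells. Lowering the ranks of prescribed sets and then truncating follows Balcan & Harvey (2018). The minimization over supersets is in the spirit of Hrushovski (1993).

**Lemma 3 (Vertex matroid).** *For integers $s\ge2$ and $m\ge1$, there is an integer $\kappa$ such that the following holds for all large $w$, with $R=\kappa w^2$. Consider finitely many $w$-sparse cells such that any $s$ distinct tests are simultaneously active in at most $w$ cells. Their union carries a matroid with rank function $r$ such that:*

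1. *Its rank is at most $R$.*
2. *Every test $u$ has $r(Z_u)\le R/m$.*
3. *Let $I$ consist of at most $R$ elements from distinct cells. Suppose that $I\cap Z_u=\varnothing$ for some test $u$, and that every other test is active in at most $w$ of the cells meeting $I$. Then $I$ is independent.*

*Proof.* In each cell, for every set $J$ of fewer than $w$ active tests, add $3w$ auxiliary elements with pattern exactly $J$. This preserves sparsity, and we delete these elements at the end. Let $\rho$ be the rank function of the direct sum of the cell matroids.

*Step 1: inclusion–exclusion for $\rho$.* Work within one cell, and let $J_1,\dots,J_a$ be sets of fewer than $w$ active tests, with $a\ge1$. Then $\bigcup_iZ_{J_i}$ has rank $3w-|\bigcap_iJ_i|$. Indeed, $J=\bigcap_iJ_i$ attains this value, while any $J\not\subseteq J_i$ leaves $3w$ auxiliary elements outside $Z_J$. For the same reason, if $u$ is active, then $Z_u$ has rank $3w-1$ in the cell, and any further element of the cell raises this to $3w$.

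Put $J_Q=\bigcup_{i\in Q}J_i$, and recall that $|\bigcap_iJ_i|=\sum_{Q\ne\varnothing}(-1)^{|Q|+1}|J_Q|$. A set containing an inactive test selects nothing in the cell. Summing over cells therefore gives, whenever $|J_{[a]}|<w$,
$$\rho\Big(\bigcup_iZ_{J_i}\Big)=\sum_{\varnothing\ne Q\subseteq[a]}(-1)^{|Q|+1}\rho(Z_{J_Q}).\tag{2}$$

*Step 2: definition of $r$.* Set
$$m_1=m,\qquad m_{j+1}=m_j\,2^{1+5(m_1+\dots+m_j)},\qquad R=3m_sw^2,\qquad h_j=R/m_j.$$
Let $h(J)=h_{|J|}$ for $1\le|J|<s$, and $h(J)=\rho(Z_J)$ for $|J|\ge s$. In the second case, the hypothesis gives $h(J)\le3w^2=h_s$.

Let $\mathcal P$ be the family of test sets $J$ with $1\le|J|<s$. By downward induction on size, choose integers $\omega(J)$, for $J\in\mathcal P$, with
$$\sum_{J'\in\mathcal P,\ J'\supseteq J}\omega(J')=\rho(Z_J)-h(J).$$
This identity also holds for $|J|\ge s$, where both sides vanish. For an upward-closed family $\mathcal U\subseteq\mathcal P$, define
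$$Z(\mathcal U)=\bigcup_{J\in\mathcal U}Z_J,\qquad \psi(\mathcal U,S)=\rho(S\cup Z(\mathcal U))-\sum_{J\in\mathcal U}\omega(J).$$
Let $n_j(\mathcal U)$ count the minimal members of $\mathcal U$ of size $j$. Call $\mathcal U$ *small* if $n_j\le2m_j$ for all $j$, and *moderate* if $n_j\le5m_j$ for all $j$. Define
$$r(S)=\min\Big\{R,\ \min_{\mathcal U\text{ small}}\psi(\mathcal U,S)\Big\}.$$

*Step 3: a lower bound on $\psi$.* We claim that every moderate $\mathcal U$ satisfies
$$\psi(\mathcal U,\varnothing)\ge\tfrac12\sum_jn_j(\mathcal U)\,h_j.\tag{3}$$
List its minimal members $J_1,\dots,J_a$ by nondecreasing size. Their union has size bounded independently of $w$. By (2) and ordinary inclusion–exclusion for $\omega$,
$$\psi(\mathcal U,\varnothing)=\sum_{Q\ne\varnothing}(-1)^{|Q|+1}h(J_Q).$$
Group the terms by $i=\max Q$, and let $j=|J_i|$. The term $Q=\{i\}$ is $h_j$. The group has at most $2^{5(m_1+\dots+m_j)}$ other terms. Each has $|J_Q|>j$, because minimal members are incomparable, and so has absolute value at most $h_{j+1}$. The group thus sums to at least $h_j/2$, proving (3).

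If $\mathcal U$ is moderate but not small, (3) gives $\psi(\mathcal U,S)\ge R$. Hence $r(S)\le\psi(\mathcal U,S)$ for every moderate $\mathcal U$.

*Step 4: the rank axioms.* By (3) and the choice $\mathcal U=\varnothing$, we have $r(\varnothing)=0$. The marginals of $r$ are $0$ or $1$, since this holds for each function in the minimum. If $r(S)=R$ or $r(S')=R$, the submodular inequality for $S,S'$ follows from monotonicity.

Otherwise take small minimizers $\mathcal U,\mathcal U'$. Monotonicity and submodularity of $\rho$ give
$$\psi(\mathcal U,S)+\psi(\mathcal U',S')\ge\psi(\mathcal U\cup\mathcal U',S\cup S')+\psi(\mathcal U\cap\mathcal U',S\cap S').$$
The union is moderate. A minimal member of the intersection has the form $J\cup J'$, with $J$ and $J'$ minimal in $\mathcal U$ and $\mathcal U'$. If it has size $j$, then it equals $J$ or $J'$, or both have size below $j$. There are at most $4m_j+(2\sum_{i<j}m_i)^2\le5m_j$ possibilities. So the intersection is moderate too, and Step 3 yields submodularity.

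*Step 5: the three properties.* Property 1 is immediate. For property 2, take the family generated by $\{u\}$, which has $\psi(\mathcal U,Z_u)=h_1$.

For property 3, we have $\psi(\varnothing,I)=|I|$. The minimal members of a nonempty small $\mathcal U$ involve at most $L=2s\sum_jm_j$ tests. Ignore the at most $Lw$ elements of $I$ in whose cells one of these tests, other than $u$, is active. In the cell of any remaining element, $Z(\mathcal U)$ is empty or coincides with $Z_u$. By Step 1, that element adds one to the rank. Thus
$$\psi(\mathcal U,I)\ge h_s/2+|I|-Lw\ge|I|$$
for large $w$. ∎

**Parameters.** Fix a blueprint $\Gamma$ of depth $P$ and value $\lambda$, and a small constant $\delta>0$. Put $M=\lceil3P/\delta\rceil$ and $\eta=1/M$. Asymptotic notation refers to an even integer $B\to\infty$. Let
$$w=\lceil3(P+2)\log_2B\rceil,\qquad \sigma^{-2}=8\eta^{-2}\ln(2Pw^3).$$

Consider an edge $\gamma=((\tau,c),(\tau',c'))$ of level $p$. Let $z_\gamma\in\mathbb Z^P$ vanish before coordinate $p$. For $j\ge p$, let its $j$th coordinate be the representative of $c'_j-c_j$ in $\{1,\dots,C\}$. Let $\zeta$ also vanish before coordinate $p$, with independent $N(0,\sigma^2)$ entries from there on. Set
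$$\pi_\gamma=\Pr[\|\zeta-z_\gamma\|_\infty\le\eta].$$
The Gaussian density gives $\pi_\gamma\ge e^{-O(1/\sigma^2)}\ge w^{-b}$ for a constant integer $b\ge1$.

Choose the least $\ell$ with $\Delta:=2^\ell-1\ge w^{b+3}$. Put $s=b+2$, so that $\Delta w^{-3s}\le1/w$. Take $R=\kappa w^2$ from Lemma 3 with $m=\lceil P/\delta\rceil$. Finally, set $d=\lceil6\log_2(1/\sigma)\rceil$ and $\beta=2^{-d}\le\sigma^6$.

**Random fields.** A *direction* is one of the $\Delta$ nonzero vectors $v\in\mathbb F_2^\ell$. On $Y=(\mathbb F_2^\ell)^d$, define the $0/1$ function
$$a_v(y_1,\dots,y_d)=\prod_i\langle y_i,v\rangle.$$
Let $G$ be the $\mathbb F_2$-span of these functions. They are $d$-linear forms, so
$$\log_2|G|\le\ell^d=(\log w)^{O(\log\log w)}=o(w).\tag{4}$$
With independent standard Gaussians $g_y$, put
$$F(x)=\frac{\sigma}{2\sqrt{\beta(1-\beta)|Y|}}\sum_{y\in Y}g_y(-1)^{x(y)}\qquad(x\in G).$$

**Lemma 4 (Independent increments).** *For each fixed $x$,*
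$$F(x+a_v)-F(x)=-2\beta F(x)+\zeta_v,$$
*where the $\zeta_v$ are independent $N(0,\sigma^2)$ variables, independent of $F(x)$. The standard deviation of $2\beta F(x)$ is at most $2\sigma^4$.*

*Proof.* Distinct directions are linearly independent over $\mathbb F_2$. Hence $a_v$ has mean $\beta$ on $Y$, and $a_va_{v'}$ has mean $\beta^2$ for $v\ne v'$. The real functions $1$ and $a_v-\beta$ are therefore pairwise orthogonal, and $a_v-\beta$ has mean square $\beta(1-\beta)$. Substitute
$$(-1)^{x+a_v}-(-1)^x=-2\big(\beta+(a_v-\beta)\big)(-1)^x$$
in the definition of $F$. Orthogonal linear forms in the $g_y$ are independent, and the variances follow directly. ∎

Let $\mathcal T$ be the tree of strings over $[B]$ of length at most $P$. Its nonroot nodes are the tests. A test $u$ of depth $p$ receives a field $F_u:G\to\mathbb R^P$ whose first $p-1$ coordinates vanish. All remaining coordinates, over all tests, are independent copies of $F$.

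Call $x$ *regular* for $u$ if $\|2\beta F_u(x)\|_\infty\le\sigma^3$. This holds with probability $1-o(1)$, even with $\sigma^3/2$ in place of $\sigma^3$. Call an increment $F_u(x+a_v)-F_u(x)$ *long* if its supremum norm exceeds $\eta$. Condition on any value of $F_u(x)$ that makes $x$ regular. By Lemma 4, the increments at $x$ are then independent, and each satisfies
$$\Pr[\text{long}]\le w^{-3},\qquad \Pr[\text{within }\eta\text{ of }z_\gamma]=(1\pm o(1))\pi_\gamma\tag{5}$$
for every $\gamma$ of level $p$. The first bound is the tail estimate $2Pe^{-\eta^2/(8\sigma^2)}$. The second holds because a shift by $\sigma^3$ changes the density on a bounded box by a factor $e^{\pm O(\sigma)}$. By symmetry, it also holds for $-z_\gamma$.

**Vertices and labels.** There is a left and a right copy of the vertex set
$$[T]\times(\eta\mathbb Z/C\mathbb Z)^P\times G^P.$$
Let $K=2^{o(w)}$ be its size. Fix a leaf, and let $u_1,\dots,u_P$ be the tests on the path to it. The vertex $(\tau,\theta,x_1,\dots,x_P)$ has *position*
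$$\theta+\sum_pF_{u_p}(x_p)\in(\mathbb R/C\mathbb Z)^P.$$
Its label consists of $\tau$ and the coordinatewise floor of its position. The first $p-1$ colors are already determined at the node of depth $p-1$ on the path.

A vertex is *safe* if every coordinate of its position is more than $\eta$ from an integer. For fixed $\tau,x_1,\dots,x_P$, each color vector arises from exactly $M^P$ values of $\theta$. At most a $3P\eta\le\delta$ fraction of these are unsafe. In particular, exactly $\lambda K$ vertices on each side have matched labels.

**The updates.** Traverse $\mathcal T$ depth first. Insert the *batch* of a node on entering it, and delete that batch on leaving. Different batches consist of different elements.

Let $\nu$ be an internal node of depth $p-1$. It has one *link* for each choice of:

- a blueprint edge $\gamma=((\tau,c),(\tau',c'))$ of level $p$;
- a left vertex $(\tau,\theta,x_1,\dots,x_P)$ whose first $p-1$ colors at $\nu$ are $c_{<p}$;
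- a direction $v$.

The right endpoint of the link is obtained by replacing $\tau$ with $\tau'$, adding $c'_j-c_j$ to $\theta_j$ for every $j<p$, and adding $a_v$ to $x_p$. Given $\nu,\gamma,v$, either endpoint determines the other. For a child $u$ of $\nu$, the *increment of the link* is $F_u(x_p+a_v)-F_u(x_p)$. The batch of $\nu$ has $B^{P+1-p}$ elements on each link, indexed by strings $i\in[B]^{P+1-p}$. Note that the concatenation $ui$ lies in $[B]^{P+1}$.

The batch of a leaf has $R$ *pendant* elements at each vertex, on either side, whose label is unmatched. The total number of updates is at most
$$2B^P\big(P|\Gamma|K\Delta+2KR\big)=B^{P+o(1)}.\tag{6}$$

**The two matroids.** Take a disjointness instance on $B^{P+1}/2$ coordinates. Append $B^{P+1}/4$ coordinates with bits $(1,0)$ and equally many with bits $(0,1)$. Permute the coordinates uniformly using public randomness. This gives strings $\xi_1,\xi_2$ indexed by $[B]^{P+1}$.

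At a left vertex, the elements of each incident link form a cell. Suppose the link belongs to the node $\nu$ of depth $p-1$. A child $u$ of $\nu$ is active in the cell if the link's increment is long for $u$ and the vertex's coordinate $x_p$ is regular for $u$. No other test is active. The pattern of element $i$ is the set of active $u$ with $\xi_1(ui)=0$. Each pendant element at the vertex forms its own cell, with no active test.

Let $\mathcal M_1$ be the direct sum of the matroids from Lemma 3 over all left vertices, together with a uniform matroid of rank $KR$ on all pendant elements of right vertices. Define $\mathcal M_2$ symmetrically, using the right vertices and $\xi_2$. Both have rank at most $k=2KR$. Given the public randomness, each depends on only one player's string, and the updates depend on neither.

**Lemma 5 (Validity).** *For every input, the hypotheses of Lemma 3 hold at all vertices with probability $1-o(1)$.*

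*Proof.* If a cell is not $w$-sparse, then one of the strings vanishes at $ui$ for some $w$ siblings $u$ and some $w$ indices $i$. Each string has at most a $3/4$ fraction of zeros. The total probability of this event is at most
$$2PB^P\cdot B^{(P+1)w}(3/4)^{w^2}\le2PB^{P-w}.$$

Suppose next that $s$ tests are all active in more than $w$ cells at a vertex. They are then siblings. Some $x\in G$ is regular for all of them, and $w'=\lfloor w/|\Gamma|\rfloor$ directions at $x$ are long for all of them. There are $2^{O(w)}$ choices of $x$ and the tests. By (5), the probability is at most
$$2^{O(w)}(\Delta w^{-3s})^{w'}\le2^{O(w)}w^{-w'}=o(1).\qquad∎$$

**Theorem 6 (Lower bounds).** *Let $\alpha$ be a constant larger than the ratio of some blueprint of depth $P$. For all large $n$, every $\alpha$-estimator makes $n^{1/P-o(1)}$ expected amortized rank queries on some instance with $n$ updates and*
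$$\log k\le(\log\log n)^{O(\log\log\log n)}.$$
*This holds even if the updates are known in advance. By Lemma 1, the cost is at least $n^{1-o(1)}$ for $\alpha>2/3$, at least $n^{1/2-o(1)}$ for $\alpha>7/11$, and $n^{\Omega(1)}$ for $\alpha>1/2$.*

## 4 ANALYSIS

The optimum *at a leaf* is the optimum just after its batch has been inserted. At that time, the live elements are the batches on the path from the root.

### 4.1 ANALYSIS OF THE APPROXIMATION GAP

A leaf with path $u_1,\dots,u_P$ is *good* if, for each $p$, at most a $\delta/P$ fraction of $G$ is irregular for $u_p$. Goodness depends only on the public fields. By Markov's inequality, a fixed leaf is good with probability $1-o(1)$.

**Lemma 7 (Disjoint inputs).** *If the inputs are disjoint and the construction is valid, the optimum at every good leaf is at most $(2-2\lambda+5\delta)KR$.*

*Proof.* Mark a vertex if its label is unmatched, or if some coordinate $x_p$ is irregular for $u_p$. Also mark all unsafe left vertices. At most $(2-2\lambda+3\delta)K$ vertices are marked in total.

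Let $A_1$ contain all elements at marked left vertices, and the sets $Z_{u_1},\dots,Z_{u_P}$ at every left vertex. Define $A_2$ in the same way on the right. By Lemma 3,
$$r_1(A_1)+r_2(A_2)\le(2-2\lambda+3\delta)KR+2KPR/m\le(2-2\lambda+5\delta)KR.$$

By (1), it remains to show that $A_1\cup A_2$ contains every live element. Live pendant elements lie at marked vertices. Consider element $i$ of a live link whose blueprint edge $((\tau,c),(\tau',c'))$ has level $p$, and suppose that both endpoints are unmarked.

If the link's increment for $u_p$ were not long, safety would give its endpoints the labels $(\tau,c_{<p}z)$ and $(\tau',c'_{<p}z)$ for a common $z$. The ban condition would then mark one of them. So the increment is long, and $u_p$ is active at both endpoints. By disjointness, $\xi_1(u_pi)=0$ or $\xi_2(u_pi)=0$. The element therefore lies in $Z_{u_p}$ on one of the two sides. ∎

**Lemma 8 (Intersecting inputs).** *Fix the inputs and suppose that $\xi_1(j)=\xi_2(j)=1$, where $j$ is the image of a fixed common coordinate. With probability at least $9/10-o(1)$, the construction is valid and the optimum at the leaf $j_1\cdots j_P$ is at least $(2-\lambda-30\delta)KR$.*

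*Proof.* Condition on the permutation, which is independent of the fields. Let $u_p=j_1\cdots j_p$. On each live link of level $p$, call the element with index $j_{p+1}\cdots j_{P+1}$ *special*. It lies outside $Z_{u_p}$ on both sides.

A live link for an edge $\gamma$ of level $p$ is a *candidate* if:

- its left endpoint is safe and has the left label of $\gamma$;
- its increment for $u_p$ is within $\eta$ of $z_\gamma$;
- the coordinate $x_p$ of each endpoint is regular for $u_p$.

The right endpoint of a candidate has the right label of $\gamma$. Since $\Gamma$ is a matching, all candidates at a vertex belong to one $\gamma$ and have distinct directions. For the analysis, select each candidate independently with probability $(1-\delta)R/(\Delta\pi_\gamma)$. This is at most $1$, because $\Delta\pi_\gamma\ge w^3$.

*Expected size.* Fix $\gamma$, a direction and $x_1,\dots,x_P$. By (5), with probability $(1-o(1))\pi_\gamma$ we have $\|2\beta F_{u_p}(x_p)\|_\infty\le\sigma^3/2$ and the increment is within $\eta$ of $z_\gamma$. Both endpoints are then regular, since $2\beta(C+1)\le\sigma^3/2$. Whatever the fields are, at least $(1-\delta)M^P$ values of $\theta$ give a safe left vertex with the required label. As $|\Gamma|M^P|G|^P=\lambda K$, the expected number of selected links is at least
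$$(1-\delta)^2(1-o(1))\lambda KR.$$

*Failure events.* We exclude two events.

(a) Some vertex meets more than $R$ selected links. Fix the vertex and $\gamma$, and condition on a regular value of $F_{u_p}(x_p)$. Apply (5), with $z_\gamma$ on the left and $-z_\gamma$ on the right. The number of selected links is bounded by a binomial variable of mean $(1-\delta+o(1))R$. By a Chernoff bound, (a) has probability at most $2K|\Gamma|e^{-\Omega(R)}$.

(b) Event (a) does not occur, but at some vertex a test off the path is active in more than $w$ selected cells. Such a test is a sibling of the relevant $u_p$, and its field is independent of the selection. By (5), this has probability at most $2KB(Rw^{-3})^w$.

Both probabilities are $2^{-\Omega(w)}$. Let $X$ be the number of selected links if neither event occurs, and $0$ otherwise. There are at most $K\Delta=K\,\mathrm{poly}(w)$ candidates, so $\mathbb E[X]\ge(\lambda-3\delta)KR$. Also $X\le\lambda KR$ always. Apply Markov's inequality to $\lambda KR-X$, and include the event of Lemma 5. With probability at least $9/10-o(1)$, the construction is valid, neither failure occurs, and $X\ge(\lambda-30\delta)KR$.

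*Independence.* Take the special elements of the selected links, together with all $2(1-\lambda)KR$ live pendant elements. At a vertex with a matched label, the chosen elements are independent by Lemma 3(3) with $u=u_p$. At any other vertex, they are $R$ pendant elements, and the same property applies. Each uniform summand receives at most $KR$ elements. The set is thus independent in both matroids and has the claimed size. ∎

### 4.2 QUERY COMPLEXITY ANALYSIS

*Proof of Theorem 6.* Choose $\delta$ so that
$$\alpha(2-\lambda-30\delta)>2-2\lambda+5\delta.$$
Take the largest even $B$ for which (6) is at most $n$, and pad the sequence by inserting loops. Then $B=n^{1/P-o(1)}$, and (4) gives the stated bound on $k=2KR$.

Suppose an $\alpha$-estimator makes at most $q$ queries in total, in expectation, on every such instance. Two players solve disjointness as follows. They sample the permutation and the fields publicly. They exchange one bit each to confirm validity, and answer arbitrarily if it fails. They then simulate $O(\log B)$ independent copies of the estimator with public coins. The owner of a queried matroid sends the answer in $O(\log k)$ bits.

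With probability at least $0.99$, the median estimate is correct at all $B^P$ leaves. The players report an intersection if the median at some good leaf exceeds $(2-2\lambda+5\delta)KR$. By Lemmas 5, 7 and 8, they err with probability at most $0.11+o(1)$. Aborting at twenty times the bound on the expected communication adds at most $0.05$.

The disjointness bound now gives $1+q\log B\log k=\Omega(B^{P+1})$. Hence $q/n\ge n^{1/P-o(1)}$. ∎

## 5 ALGORITHMS

Discard on insertion every element that is a loop in either matroid. Throughout, $0<\epsilon\le1/2$.

**A sparsifier.** Regard a multiset $H$ as a set of parallel copies. For an integer $\Lambda\ge1$, define
$$\nu_{i,j}(H)=\max_{S\subseteq H}\big(|S|-j\,r_i(S)\big),\qquad \Phi(H)=\Lambda|H|-\sum_{i=1}^2\sum_{j\ge1}\nu_{i,j}(H).$$
Terms with $j\ge|H|$ vanish. So $\Phi(H)$ can be computed with $\mathrm{poly}(|H|)$ queries by submodular minimization (Grötschel et al., 1981). It is an integer, and $\Phi(\varnothing)=0$. Moreover $\Phi(H)\le\Lambda^2k$, because $\nu_{1,j}(H)\ge|H|-jk$.

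The next lemma is a variant of the sparsification bound of Huang & Sellier (2024). We prove it in the form that we need.

**Lemma 9 ($2/3$ certificate).** *Let $W'\subseteq W$, and let $H$ be a multiset supported in $W'$. Suppose that $\Phi(H-e)\le\Phi(H)$ for all $e\in H$, and $\Phi(H+e)\le\Phi(H)$ for all $e\in W\setminus W'$. Then*
$$\mu(W)\le\Big(1+\tfrac12(1+3/\Lambda)^2\Big)\mu(W').$$

*Proof.* Work first in one matroid. The function $g_j(S)=|S|-jr(S)$ is supermodular on subsets of $H$, so it has a largest maximizer $D_j$. Here $D_0=H$. For any maximizer $S$ of $g_j$, put $S'=S\cap D_{j+1}$. Then
$$0\ge g_j(S\cup D_{j+1})-g_j(S)\ge\big[g_{j+1}(D_{j+1})-g_{j+1}(S')\big]+\big[r(D_{j+1})-r(S')\big].$$
Both brackets are nonnegative, so both vanish, and $S'=D_{j+1}$. Thus every maximizer of $g_j$ contains $D_{j+1}$. In particular, the sets $D_j$ are nested. Put $L_j=D_j\setminus D_{j+1}$.

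Let $d_i(e)$ count the $j\ge1$ for which $D_j$, computed in $\mathcal M_i$, spans $e$. A member of $H$ is spanned by $D_j$ only if it belongs to $D_j$. Removing $e\in D_{j+1}$ lowers $\nu_{i,j}$. Adding $e$ raises $\nu_{i,j}$ by at most one, and only if some maximizer spans $e$. The hypotheses therefore imply
$$d_1(e)+d_2(e)\le\Lambda+2\quad(e\in H),\qquad d_1(e)+d_2(e)\ge\Lambda\quad(e\in W\setminus W').\tag{7}$$

Let $A_1,A_2$ attain (1) for $W'$. From an optimal set for $W$, delete at most $r_1(A_1)+r_2(A_2)=\mu(W')$ elements to obtain a set $O$ with $r_i(O\mid A_i)=|O|$ for $i=1,2$. Then $O\subseteq W\setminus W'$. Let $E$ consist of the copies in $H$ of elements outside $A_1$. These elements lie in $A_2$.

In $\mathcal M_1$, write $b_j=r_1(D_j\mid A_1)$. Removing $E\cap L_j$ from $D_j$ does not increase $g_j$. By submodularity, $|E\cap L_j|\ge j(b_j-b_{j+1})$. Also $b_j\ge|\{o\in O:d_1(o)\ge j\}|$. Therefore
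$$\sum_{e\in E}d_1(e)\ge\sum_{j\ge1}j^2(b_j-b_{j+1})=\sum_{j\ge1}(2j-1)b_j\ge\sum_{o\in O}d_1(o)^2.$$

In $\mathcal M_2$, adding $E\cap L_j$ to $D_{j+1}$ does not increase $g_{j+1}$. Hence
$$|E\cap L_j|\le(j+1)\,r_2(E\cap L_j\mid E\cap D_{j+1}).$$
Dividing by $j+1$ and summing over $j\ge0$ gives $\sum_{e\in E}1/(d_2(e)+1)\le r_2(A_2)$.

By (7) and the AM–GM inequality, $d_1(e)\le(\Lambda+3)^2/(4(d_2(e)+1))$ for $e\in H$. Combining the three bounds,
$$\sum_{o\in O}d_1(o)^2\le\tfrac14(\Lambda+3)^2\,r_2(A_2).$$
Add the symmetric inequality, and use $d_1(o)^2+d_2(o)^2\ge\Lambda^2/2$. This gives $|O|\le\frac12(1+3/\Lambda)^2\mu(W')$. Finally, $\mu(W)\le\mu(W')+|O|$. ∎

**Theorem 10 (Ratio $2/3$).** *A common independent set $X_t\subseteq V_t$ with $\mathbb E|X_t|\ge(2/3-\epsilon)\mathrm{OPT}_t$ at each fixed time can be maintained with $\sqrt n\cdot\mathrm{poly}(k/\epsilon)$ amortized independence queries.*

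*Proof.* Set $\Lambda=\lceil6/\epsilon\rceil$, $D=\lceil\sqrt n\rceil$ and $q=\lceil2D\Lambda^2k/\epsilon\rceil$. Every $D$ updates, reset $H=\varnothing$ and repeat the following steps.

1. Compute the set $U$ of live elements $e$ with $\Phi(H+e)>\Phi(H)$. Stop if $|U|<q$.
2. Add a copy of a uniformly random member of $U$ to $H$.
3. While removing some copy increases $\Phi$, remove it.

Each change increases $\Phi$, so there are at most $\Lambda^2k$ changes. A rebuild thus costs $n\cdot\mathrm{poly}(k/\epsilon)$ queries.

After each update, let $W'$ be the set of live elements that occur in $H$, lie in the final $U$, or were inserted since the rebuild. Output an exact optimum in $W'$. Since $|W'|=O(q)$, this costs $\sqrt n\cdot\mathrm{poly}(k/\epsilon)$ queries.

Fix $t$. Fewer than $D$ elements have been deleted since the last rebuild, and this set does not depend on the algorithm's coins. Each draw hits it with conditional probability at most $D/q$. So with probability at least $1-\epsilon/2$, all of $H$ is live. In that case Lemma 9 applies with $W=V_t$, and $\mathrm{OPT}_t\le\frac32(1+\epsilon/2)|X_t|$. The expected ratio is at least $\frac23(1-\epsilon/2)^2\ge2/3-\epsilon$. ∎

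**Proposition 11 (Ratio $1/2$).** *Expected ratio $1/2-\epsilon$ can be maintained with $O(\epsilon^{-1}\log(2k)\log(2n))$ amortized independence queries.*

*Proof.* We use the hierarchy of Anonymous (2027), without weights or exchanges. Let $L=\lceil\log_2n\rceil$. Level $j\in\{0,\dots,L\}$ is rebuilt every $s_j=2^{L-j}$ updates, after its parent if both are due. Its cutoff is $q_j=\lceil s_j/\epsilon\rceil$, except that $q_L=1$.

A level starts from the live part of its parent's solution. Its candidates are the live elements in its parent's residual or inserted since its parent was built. Level $0$ starts from the empty solution, with all live elements as candidates. While at least $q_j$ candidates can each be added feasibly, the level adds a uniformly random one of them. The addable candidates that remain form its residual. The output is the solution of level $L$.

To implement this, run greedy in random order, binary-search for the first prefix to which each candidate cannot be added, and cut at the first prefix with fewer than $q_j$ addable candidates. This takes $O(\log(2k))$ queries per candidate. Level $j$ has $O(s_j/\epsilon)$ candidates, which gives the query bound.

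Let $A$ be the set of elements added in the latest construction of each level. The last residual is empty, so every live element is spanned by $A$ in one of the matroids. Thus $\mathrm{OPT}_t\le2|A|$. The output is $A\cap V_t$. An addition at level $j<L$ has since been deleted with conditional probability at most $s_j/q_j\le\epsilon$, and additions at level $L$ are live. Hence $\mathbb E|X_t|\ge(1-\epsilon)\mathrm{OPT}_t/2$. ∎

## 6 CONCLUSION

Up to polynomial factors in the rank and subpolynomial factors in $n$, dynamic matroid intersection costs $n$ queries per update above ratio $2/3$, and $\sqrt n$ between $7/11$ and $2/3$. The cost remains polynomial at every ratio above $1/2$, even for value estimation. We have not determined the exponent between $1/2$ and $7/11$, nor whether the lower bounds hold at polylogarithmic rank. It would be especially interesting to know whether blueprints give the exact exponent at every ratio.
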